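# How Fast Must the Robots Turn? Exact Gain Margins for Feedback Optimisation of Unicycle Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost that depends only on positions does not see the heading of a wheeled robot. We ask how fast this hidden state must be able to move for feedback optimisation to succeed, in the unicycle swarm of Terpin et al. Let $k$ be the speed gain, $\epsilon$ the optimiser gain and $\ell$ the largest curvature of the formation cost. On every graph, global convergence is achievable by bearing-based steering with turn rate at most $\bar\omega$ if and only if $\bar\omega^2>k\epsilon\ell$. The original controller, saturated at any $\bar\omega\le k/\sqrt3$, attains this limit for all smooth convex costs. Without saturation, it converges for $\epsilon\ell<3k/4$ and has diverging solutions for $\epsilon\ell>\rho k$, where $\rho^3=\rho+1$. Finally, every continuous steering law that stops turning at its reference fails to stabilise the optimum, however small $\epsilon$ is.

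## I. Introduction

In *feedback optimisation*, a gradient flow driven by measurements supplies the reference of a stabilised plant. Terpin et al. [1] use this scheme to bring unicycles into formation. They argue that states which do not enter the cost, here the headings, need not be exponentially stable. This raises a quantitative question: how slow may the headings be? We determine the smallest admissible turn rate exactly.

The standard theory gives sufficient upper bounds on the optimiser gain for exponentially stable plants [2]. Results of this kind have been applied to unicycles with variants of the controller of [1], for perception-based control [3], constrained problems [4] and aggregative costs [5]. Loss of convergence at a large gain is observed numerically in [5]. For other classes of plants and costs, every gain is admissible [6], [7]. We know of no earlier necessary condition on the gain of the unicycle loop. Input saturation is left open in [1].

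The obstruction we find needs both the wheels and the optimiser. Without the optimiser's integrator, unicycles can rendezvous under smooth time-invariant feedback [8] and park under arbitrarily tight input limits [9]. With omnidirectional agents $\dot r=k(u-r)$, the loop becomes the heavy-ball equation $\ddot r+k\dot r+k\epsilon\nabla\Phi(r)=0$, which converges for convex costs at every gain [10]. Its highest undamped frequency, $\sqrt{k\epsilon\ell}$, turns out to be the critical turn rate.

Several of our tools are borrowed. Persistent turning is a known way to control unicycles [11], [12]. A transition from convergence through circles to spirals occurs in linear consensus with rotational coupling [13]. Our Lyapunov functions combine a Hamilton–Jacobi dissipation inequality [14] with a Lur'e–Popov term. Topological obstructions to stability go back to [15], [16].

The paper makes three contributions:

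1. We find the minimal turn rate for every graph and all gains (Theorem III.1).
2. We find the exact global gain margin of the controller of [1] saturated at $\bar\omega\le k/\sqrt3$ (Theorem III.2). We locate its unsaturated margin within a factor $1.77$ (Theorem III.3).
3. We show that no timescale separation rescues a continuous steering law that comes to rest (Theorem III.4).

Section II sets up the problem, Section III proves these results and Section IV works out an example.

### A. Notation

We identify $\mathbb R^2$ with $\mathbb C$ when convenient and write $\mathrm j$ for the imaginary unit. The rotation by $\theta$ is $R_\theta$, and $^*$ denotes the conjugate transpose.

### B. Preliminaries

The Laplacian $L$ of an undirected graph on $N$ nodes has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$ and satisfies $L\preceq2\,\mathrm{diag}(\deg i)$. We also use three known facts.

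**(F1)** [17] If $\Phi$ is convex, $\nabla\Phi$ is $\ell$-Lipschitz and $\tilde r$ is a minimiser, then $(r-\tilde r)^T\nabla\Phi(r)\ge\|\nabla\Phi(r)\|^2/\ell$.

**(F2)** [18] Let $F$ be upper semicontinuous with nonempty compact convex values. If the origin is locally asymptotically stable for all solutions of $\dot\zeta\in F(\zeta)$, then near it there is a smooth positive definite $V$ with $\nabla V(\zeta)^Tf<0$ for all $\zeta\ne0$ and $f\in F(\zeta)$.

**(F3)** [19] If an isolated critical point of $V$ is a local minimiser, then $\nabla V$ has degree $1$ on small spheres around it.

## II. Problem Statement

Agent $i$ has position $r_i\in\mathbb R^2$, heading $\theta_i$ and reference $u_i\in\mathbb R^2$. Its tracking error, in its own frame, is
$$z_i=R_{\theta_i}^T(u_i-r_i)=(x_i,y_i)=\xi_i(\cos\phi_i,\sin\phi_i).$$
We keep the speed law and the optimiser of [1] and leave the steering free:
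$$\dot r_i=kx_i\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},\qquad \dot\theta_i=\omega_i=\Omega(z_i),\qquad \dot u=-\epsilon\nabla\Phi(r),\tag{1}$$
where $k,\epsilon>0$.

A *steering law* $\Omega$ is a bounded continuous function on $\mathbb R^2\setminus\{0\}$. When $z_i=0$, the rate $\omega_i$ may take any value in
$$I_\Omega=\Big[\liminf_{z\to0}\Omega(z),\ \limsup_{z\to0}\Omega(z)\Big].$$
Thus (1) is an upper semicontinuous inclusion with convex values and linear growth. Solutions exist for all $t\ge0$, and our convergence statements concern all of them.

A *bearing law* is a steering law that depends on $\phi$ alone. The law of [1] and its saturation are
$$\Omega_0(\phi)=k(1+\cos\phi)\sin\phi,\qquad \Omega_{\rm sat}=\max\{-\bar\omega,\min\{\bar\omega,\Omega_0\}\}.$$

**Assumption II.1.** The cost $\Phi$ is convex, attains its minimum and has an $\ell$-Lipschitz gradient.

The main example is the *formation cost* of [1], with target $\tau$, desired displacements $d_{ij}$ and weights $\gamma_1\ge0$, $\gamma_2>0$:
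$$\Phi(r)=\frac{\gamma_1}2\sum_{(i,j)\in\mathcal E}\|r_i-r_j-d_{ij}\|^2+\frac{\gamma_2}2\sum_i\|r_i-\tau\|^2.\tag{2}$$
It has a unique minimiser $\tilde r$, and $\nabla\Phi(r)=(H\otimes I_2)(r-\tilde r)$ with $H=\gamma_1L+\gamma_2I$. For this cost we always take
$$\ell=\gamma_1\lambda_N+\gamma_2,\qquad \nu=\sqrt{k\epsilon\ell}.$$
The loop *converges globally* if, along every solution, $r$ and $u$ tend to a common minimiser of $\Phi$.

Let $w_i=R_{\theta_i}^T\dot u_i$. Dropping the index and writing $w=(w_x,w_y)$, the error of each agent obeys
$$\dot x=-kx+\omega y+w_x,\qquad \dot y=-\omega x+w_y.\tag{3}$$

**Lemma II.1.** In each case below there is a locally Lipschitz function $S(z)\ge0$, positively homogeneous of degree two, such that
$$\dot S+z^Tw-\eta\,xw_x\le\mu\|w\|^2\tag{4}$$
almost everywhere along (3), for every continuous input $w$.

1. $\Omega=\Omega_{\rm sat}$ and $0<\bar\omega\le k/\sqrt3$, with $\eta=0$ and $\mu=k/\bar\omega^2$.
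2. $\Omega=\Omega_0$, with $\eta=1$ and $\mu=4/(3k)$.

*Proof.* See the Appendix. ∎

*Remark.* The function $S$ depends on the heading through $z$, and this matters. The convergence argument of [1] uses a function $W(r,u)$ with $\nabla_rW^T\dot r\le-\gamma\|r-u\|^2$ (Assumption III.1 there). No such function exists for (1), because $\dot r=0$ whenever all $\phi_i=\pm\pi/2$. Theorem III.3 therefore also supplies a proof of the small-gain convergence asserted in [1].

## III. Closed Loop Analysis

Section III-A derives the minimal turn rate from solutions that turn at a constant rate. Section III-B treats the laws $\Omega_{\rm sat}$ and $\Omega_0$. Section III-C extends the obstruction to laws that also use the distance $\xi$.

### A. The minimal turn rate

Throughout this subsection the cost is (2). Put $p_i=R_{\theta_i}^T(r_i-\tilde r_i)$ and $q_i=R_{\theta_i}^T(u_i-\tilde r_i)$. If all agents turn at the same rate $\omega$, then
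$$\dot p=kP(q-p)-\omega Jp,\qquad \dot q=-Ap-\omega Jq.\tag{5}$$
Here $P=I_N\otimes\mathrm{diag}(1,0)$, $J=I_N\otimes R_{\pi/2}$, and $A$ has blocks $\epsilon H_{ij}R_{\theta_j-\theta_i}$. The matrix $A$ is constant and orthogonally similar to $\epsilon H\otimes I_2$.

For $N=1$ and $A=aI$, the matrix of (5) and its characteristic polynomial are
$$M_a(\omega)=\begin{bmatrix}-k&\omega&k&0\\-\omega&0&0&0\\-a&0&0&\omega\\0&-a&-\omega&0\end{bmatrix},$$
$$\chi(s)=(s^2+\omega^2)^2+ks(s^2+\omega^2)+ka(s^2-\omega^2).\tag{6}$$

**Lemma III.1.** Let $a>0$ and $\omega\neq0$.

1. If $ka<\omega^2$, then $\chi$ is Hurwitz.
2. If $ka\ge\omega^2$, then $\chi$ has a unique root $s(a,\omega)$ in $[0,\infty)$. It is simple, smaller than $|\omega|$, continuous in $(a,\omega)$ and strictly increasing in $a$. It vanishes exactly when $ka=\omega^2$.
3. If $ka>\omega^2$, the other three roots have negative real parts.

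*Proof.* The first column of the Routh array is
$$1,\quad k,\quad \omega^2+ka,\quad \frac{2k^2a\omega^2}{\omega^2+ka},\quad \omega^2(\omega^2-ka),$$
which gives 1 and 3. For 2, note that $\chi'>0$ on $[0,\infty)$, that $\chi(0)=\omega^2(\omega^2-ka)\le0<\chi(|\omega|)$, and that $\partial_a\chi<0$ on $[0,|\omega|)$. ∎

For a swarm with unequal headings, $A$ need not commute with $P$, so (5) does not split into Laplacian modes. The same condition nevertheless ensures stability.

**Lemma III.2.** System (5) is Hurwitz for every symmetric $A$ with $0\prec A\prec(\omega^2/k)I$.

*Proof.* These matrices form a convex set. It contains multiples of the identity, for which Lemma III.1 applies. It therefore suffices to exclude eigenvalues $\mathrm j\alpha$ with $\alpha\in\mathbb R$.

With the skew-Hermitian matrix $D=\mathrm j\alpha I+\omega J$, the eigenvalue equations read
$$Dp=kP(q-p),\qquad Dq=-Ap.$$
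Let $p_x,p_y,q_x,q_y\in\mathbb C^N$ collect the first and second components, and let $x=q_x-p_x$. The first equation gives
$$p_x=-\mathrm j\alpha p_y/\omega,\qquad kx=(\alpha^2-\omega^2)p_y/\omega .$$
Consequently,
$$p^*Ap=q^*Dp=kq_x^*x=k\|x\|^2+\mathrm j\,\frac{\alpha(\alpha^2-\omega^2)}{\omega^2}\|p_y\|^2 .$$
The left side is real. Hence $p^*Ap=k\|x\|^2$, and either $x=0$ or $\alpha=0$.

If $\alpha=0$, then $p_x=0$ and $q_x=x$, so
$$\omega^2\|x\|^2\le\|\omega Jq\|^2=\|Ap\|^2\le\|A\|\,p^*Ap=k\|A\|\,\|x\|^2 .$$
Thus $x=0$ in both cases, which gives $p=0$ and $q_x=0$. Then $Dq=0$ gives $q_y=0$, so there is no eigenvector. ∎

We next build solutions that circle around the optimum or spiral away from it.

**Lemma III.3.** There is a continuous function $\beta:[-\nu,\nu]\to(0,\pi)$ with
$$\beta(0)=\frac\pi2,\qquad \cot\beta(\nu)=\frac\nu k,\qquad 0<\cot\beta(\omega)\le\frac{2\omega}k\quad(\omega>0),$$
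and with the following property. If a bearing law satisfies $\Omega(\beta(\omega))=\omega$, then (1) has a solution with $r\not\to\tilde r$. Its positions are periodic if $|\omega|=\nu$ and diverge exponentially if $0<|\omega|<\nu$.

*Proof.* Let $a=\epsilon\ell$. Consider first a single agent with complex position $\hat r$, reference $\hat u$ and $\dot{\hat u}=-a\hat r$. For $0<|\omega|\le\nu$, put $s=s(a,\omega)$, $\Lambda=s+\mathrm j\omega$ and
$$\hat r=\frac{k\omega}\Lambda e^{\Lambda t},\qquad \hat u=-\frac{ka\omega}{\Lambda^2}e^{\Lambda t},\qquad\theta=\omega t.$$
Then $\dot{\hat u}=-a\hat r$, and the error is $x+\mathrm jy=\omega Ze^{st}$ with $Z=-ka/\Lambda^2-k/\Lambda$.

The equation $\chi(s)=0$ says exactly that $\operatorname{Re}Z=1$. Hence $\dot{\hat r}=kxe^{\mathrm j\theta}$, as (1) requires. Moreover, $\operatorname{Im}Z=k\omega(|\Lambda|^2+2as)/|\Lambda|^4$. So $y>0$, and the bearing is a constant $\beta(\omega)\in(0,\pi)$ with
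$$\cot\beta(\omega)=\frac{|\Lambda|^4}{k\omega\,(|\Lambda|^2+2as)} .$$
Since $0\le s<|\omega|$, we have $|\cot\beta|\le2|\omega|/k$. Thus $\beta$ extends continuously with $\beta(0)=\pi/2$. At $\omega=\nu$ we have $s=0$ and $\cot\beta=\nu/k$. For $\omega=0$, take instead $\hat r=-\mathrm j$, $\hat u=\mathrm jat$ and $\theta=0$, whose bearing is $\pi/2$.

For the swarm, choose $f\in\mathbb R^N\setminus\{0\}$ with $Hf=\ell f$, and set
$$r_i=\tilde r_i+f_i\hat r,\qquad u_i=\tilde r_i+f_i\hat u.$$
Take $\theta_i=\theta$ if $f_i>0$ and $\theta_i=\theta+\pi$ if $f_i<0$. Each of these agents has error $|f_i|(x,y)$, hence bearing $\beta(\omega)$. Agents with $f_i=0$ stay at $r_i=u_i=\tilde r_i$ however they turn. This solves (1). ∎

**Theorem III.1 (Minimal turn rate).** Consider the cost (2) on any graph, and let $k,\epsilon,\bar\omega>0$. There is a bearing law with $|\Omega|\le\bar\omega$ under which the loop converges globally if and only if
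$$\bar\omega^2>k\epsilon(\gamma_1\lambda_N+\gamma_2).$$

*Proof.* If $\bar\omega>\nu$, the constant law $\Omega\equiv\bar\omega$ works by Lemma III.2.

If $\bar\omega\le\nu$, the continuous function $\Omega(\beta(\omega))-\omega$ is nonnegative at $-\nu$ and nonpositive at $\nu$. It has a zero, and Lemma III.3 applies. ∎

### B. Asymptotic behaviour of the original controller

Constant spinning is a crude way to reach the limit, and Lemma III.2 relies on the cost being quadratic. We now treat the laws $\Omega_{\rm sat}$ and $\Omega_0$ with general convex costs.

**Proposition III.1.** Under Assumption II.1, in either case of Lemma II.1, the loop converges globally whenever $\epsilon\ell\mu<1$. The convergence is exponential if $\Phi$ is strongly convex.

*Proof.* We first construct a strict Lyapunov function for (3). Both laws satisfy $y\omega\ge0$ and $|\omega|\le c_1$ for some constant $c_1$. They also satisfy $|\omega|\ge c_0>0$ on $\{z\ne0:|x|\le|y|\}$. Hence $|\omega|y^2\ge c_0(y^2-x^2)$, and almost everywhere
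$$\tfrac d{dt}\big(x|y|\big)\ge c_0y^2-k|xy|-(c_0+c_1)x^2-\|z\|\|w\|,$$
$$\tfrac d{dt}\|z\|^2=-2kx^2+2z^Tw .$$
For small $\delta>0$, the function $W=\|z\|^2-\delta x|y|$ therefore satisfies
$$W\ge\tfrac12\|z\|^2,\qquad \dot W\le-c\|z\|^2+C\|w\|^2$$
with constants $c,C>0$.

For a minimiser $\tilde r$ and $\kappa>0$, define
$$V=\tfrac12\|u-\tilde r\|^2+\frac{\eta\epsilon}k\big(\Phi(r)-\Phi(\tilde r)\big)+\sum_i\big(S(z_i)+\kappa W(z_i)\big).$$
The first two terms have derivative
$$(r-\tilde r)^T\dot u+\sum_i\big(z_i^Tw_i-\eta x_iw_{x,i}\big).$$
From now on $z$ and $w$ denote the stacked vectors. By (F1),
$$(r-\tilde r)^T\dot u\le-\frac{\|w\|^2}{\epsilon\ell}.\tag{7}$$
Together with (4), this gives
$$\dot V\le-\Big(\frac1{\epsilon\ell}-\mu-\kappa C\Big)\|w\|^2-\kappa c\|z\|^2 .$$
Fix $\kappa$ so that the bracket is positive.

Then $u$ and $r$ are bounded, and $\|z\|$ and $\|w\|$ are square integrable and Lipschitz in time. Hence $u-r\to0$ and $\nabla\Phi(r)\to0$. Every cluster point of $u$ is thus a minimiser. Take one of them as $\tilde r$. The corresponding $V$ is nonincreasing and tends to zero along a subsequence, so $u,r\to\tilde r$.

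If $\Phi$ is $m$-strongly convex, then $\|w\|\ge\epsilon m\|r-\tilde r\|$. So $V$ is at most a constant times $\|z\|^2+\|w\|^2$, and it decays exponentially. ∎

**Theorem III.2 (Exact margin under saturation).** Let $\Omega=\Omega_{\rm sat}$ with $0<\bar\omega\le k/\sqrt3$.

1. If $k\epsilon\ell<\bar\omega^2$, the loop converges globally for every $N$ and every cost satisfying Assumption II.1. For (2), the convergence is exponential.
2. For (2) on any graph, there is a solution with nonconstant periodic positions if $k\epsilon\ell=\bar\omega^2$. There is an exponentially diverging solution if $k\epsilon\ell>\bar\omega^2$.
3. In the last case, suppose that $\ell$ is a simple eigenvalue of $H$ whose eigenvector has no zero entry. Then all solutions from a nonempty open set of initial conditions diverge exponentially.

*Proof.* Part 1 is Proposition III.1.

For part 2, let $\nu\ge\bar\omega$ and $\beta=\beta(\bar\omega)$. Since $0<\cot\beta\le2/\sqrt3$,
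$$\Omega_0(\beta)\ge k\sin\beta\ge k\sqrt{3/7}>\bar\omega .\tag{8}$$
Hence $\Omega_{\rm sat}(\beta)=\bar\omega$, and Lemma III.3 applies with $\omega=\bar\omega$.

For part 3, consider (5) with $\omega=\bar\omega$ and the headings of that solution. Then $A=\epsilon(\Sigma H\Sigma)\otimes I_2$, where $\Sigma=\mathrm{diag}(\operatorname{sgn}f_i)$. The system splits into the blocks $M_a(\bar\omega)$, with $a$ ranging over the eigenvalues of $\epsilon H$. By Lemma III.1, $s(\epsilon\ell,\bar\omega)>0$ is a simple eigenvalue and exceeds the real parts of all the others. Along its eigenvector, every $z_i$ is nonzero and its bearing satisfies the strict inequality (8).

These properties persist under small changes of the initial headings. Let $s$ be the perturbed eigenvalue. For all nearby initial conditions, $e^{-st}(p,q)$ stays close to the eigenvector for all $t\ge0$. Every agent therefore remains saturated, so these diverging solutions of (5) solve (1). They are the only solutions from those initial conditions, because (1) is locally Lipschitz where all $z_i\ne0$. ∎

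**Theorem III.3 (Margin without saturation).** Let $\Omega=\Omega_0$, and let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$.

1. If $\epsilon\ell<3k/4$, the conclusions of Theorem III.2, part 1, hold.
2. For (2) on any graph, there is a solution with nonconstant periodic positions if $\epsilon\ell=\rho k$. There is an exponentially diverging solution if $\epsilon\ell>\rho k$.

*Proof.* Part 1 is Proposition III.1. For part 2, let $g(\omega)=\Omega_0(\beta(\omega))-\omega$ and $T=\nu/k$, so that $T^2=\epsilon\ell/k$. Then $g(0)=k>0$ and
$$g(\nu)=k\,\frac{\sqrt{1+T^2}-T^3}{1+T^2}.$$
This vanishes for $T^2=\rho$. It is negative for $T^2>\rho$, in which case $g$ has a zero in $(0,\nu)$. Apply Lemma III.3. ∎

The saturated design can also be certified locally, without knowing $\lambda_N$.

**Corollary III.1 (Local test).** Consider the cost (2). Let agent $i$ use the saturated law with its own $k_i$ and $0<\bar\omega_i\le k_i/\sqrt3$. The loop converges globally and exponentially if
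$$\bar\omega_i^2>k_i\epsilon\,(2\gamma_1\deg i+\gamma_2)\qquad\text{for all }i.$$

*Proof.* Let $\ell_i=2\gamma_1\deg i+\gamma_2$. Since $0\prec H\preceq\mathrm{diag}(\ell_i)$,
$$(r-\tilde r)^T\dot u=-\frac1\epsilon\dot u^T(H^{-1}\otimes I_2)\dot u\le-\sum_i\frac{\|w_i\|^2}{\epsilon\ell_i}.$$
Use this in place of (7), with $\eta=0$ and each agent's own $S$ and $W$. ∎

### C. Topological considerations on general steering laws

A nonconstant bearing law is discontinuous at $z=0$. One might smooth it there, or hope to gain margin by using the distance $\xi$. A degree computation limits both options.

**Lemma III.4.** Let $\mathbb S\subset\mathbb R^4$ be a sphere centred at the origin, and let $\omega:\mathbb S\to(-\sqrt{ka},\sqrt{ka})$ be continuous. If $G(\zeta)=M_a(\omega(\zeta))\zeta$ has no zero on $\mathbb S$, then it has degree $-1$.

*Proof.* Write $\zeta=(p_x,p_y,q_x,q_y)$. By (6), $\det M_a(\omega)=\omega^2(\omega^2-ka)$, and the kernel of $M_a(0)$ is the $q_y$-axis. So $G$ has no zero exactly when $\omega\neq0$ at the two poles $\zeta_\pm$ where the positive and negative $q_y$-axes meet $\mathbb S$.

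Suppose that $G(\zeta)=(0,-c,0,0)$ with $c>0$. The second and third rows give $\omega p_x=c$ and $ap_x=\omega q_y$, so $\omega^2q_y=ac>0$. Whatever the function $\omega$, all preimages of this direction thus lie in the hemisphere $q_y>0$. By excision, the degree depends only on the values of $\omega$ there.

We may therefore modify $\omega$ near $\zeta_-$ so that it has the same sign at both poles. The linear homotopy from $\omega$ to the constant $\omega(\zeta_+)$ then creates no zero of $G$. Hence the degree is $\operatorname{sgn}\det M_a(\omega(\zeta_+))=-1$. ∎

**Theorem III.4 (Obstruction for all steering laws).** Consider the cost (2) on any graph. If
$$\limsup_{z\to0}|\Omega(z)|<\sqrt{k\epsilon\gamma_2},$$
then the set $\{r=u=\tilde r\}$ is not locally asymptotically stable. In particular, if $\Omega(z)\to0$ as $z\to0$, it is not locally asymptotically stable for any $\epsilon>0$.

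*Proof.* Let $a=\epsilon\gamma_2$. Since $H\mathbf 1=\gamma_2\mathbf 1$, every solution $\zeta=(p,q)\in\mathbb R^4$ of
$$\dot\zeta=M_a(\omega)\zeta,\qquad\omega=\Omega(z),\qquad z=q-p,\tag{9}$$
with $\omega\in I_\Omega$ at $z=0$, gives a solution of (1) in which all agents move identically.

Suppose that the set is asymptotically stable. Then so is the origin of (9). Take $V$ from (F2), and a small sphere $\mathbb S$ on which all admissible rates satisfy $|\omega|<\sqrt{ka}$. Fix $c\in I_\Omega$ and define the continuous function
$$\omega(\zeta)=c+\min\{1,\|z\|/\delta\}\,(\Omega(z)-c),$$
with value $c$ at $z=0$.

We have $\nabla V^TM_a(c)\zeta<0$ on the compact set $\mathbb S\cap\{z=0\}$. The same then holds on $\mathbb S\cap\{\|z\|\le\delta\}$ for small $\delta$. Since $M_a$ is affine in $\omega$, it follows that $\nabla V^TM_a(\omega(\zeta))\zeta<0$ on all of $\mathbb S$.

The field $M_a(\omega(\zeta))\zeta$ is thus linearly homotopic to $-\nabla V$ without zeros. By (F3) its degree is $(-1)^4=1$, which contradicts Lemma III.4. ∎

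Taking $\gamma_1=0$ gives a cost with $\ell=\gamma_2$. So when $k\epsilon\ell>\bar\omega^2$, no steering law bounded by $\bar\omega$ stabilises the optimum for all costs of Assumption II.1. In the range of Theorem III.2, the saturated controller of [1] therefore has the largest worst-case margin of any steering law.

## IV. Examples

In the pentagon formation of [1], agent 4 is adjacent to all the others, which form a path. The Laplacian spectrum is $\{0,\,3-\sqrt2,\,3,\,3+\sqrt2,\,5\}$, and the top eigenvector is $f=(1,1,1,-4,1)$.

Take $\gamma_1=19$ and $\gamma_2=1$. Then $\gamma_1\lambda_2/\gamma_2\approx30$, the ratio that [1] found adequate for formation accuracy, and $\ell=96$. With $k=2$ and $\bar\omega=1$, the saturated loop converges globally if and only if $\epsilon<1/192$. At $\epsilon=1/192$, substitution confirms the solution
$$r_i=\tilde r_i-2\mathrm jf_ie^{\mathrm jt},\qquad u_i=\tilde r_i+f_ie^{\mathrm jt},\qquad \theta_i=t\ \ (i\ne4),\quad\theta_4=t+\pi.$$
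Omnidirectional agents with these gains would have no oscillatory mode at all. For larger $\epsilon$, an open set of initial conditions diverges. Without saturation, the loop converges for $\epsilon<1/64$ and fails to converge globally for $\epsilon\ge\rho/48\approx1/36.2$.

Next, consider the smooth law $\Omega(z)=k\tanh y$. For a fixed reference, $\frac d{dt}\|z\|^2=-2kx^2$, and LaSalle's principle shows that $z=0$ is globally asymptotically stable. The steady-state map is the identity, as for $\Omega_0$. Yet by Theorem III.4, no gain $\epsilon>0$ makes the optimum asymptotically stable.

## V. Conclusions and Future Work

Although the headings do not enter the cost, they limit the speed of the optimiser. The critical turn rate is $\sqrt{k\epsilon(\gamma_1\lambda_N+\gamma_2)}$. While formation accuracy is governed by $\lambda_2$ [1], the required agility is governed by $\lambda_N$.

Some questions remain open. We have not determined the exact margin of $\Omega_0$, which lies in $[3k/4,\rho k]$, or that of $\Omega_{\rm sat}$ for $\bar\omega>k/\sqrt3$. Our obstructions assume the speed law in (1) and a memoryless steering law shared by all agents. They make no claim about steering that uses memory, a clock or different laws for different agents.

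## Appendix

Rescaling time reduces both cases of Lemma II.1 to $k=1$. At times when $z=0$, homogeneity gives $\dot S=0$ and (4) is trivial. We therefore assume $z\neq0$.

### A. Proof of Lemma II.1, case 1

Put $b=\bar\omega\le1/\sqrt3$, $X=x/b$, $Y=|y|$ and $\sigma=|\omega|/b\in[0,1]$. The rate $\omega$ has the sign of $y$, and $\dot Y=\dot y=0$ almost everywhere on $\{y=0\}$. So (3) gives, almost everywhere,
$$\dot X=-X+\sigma Y+w_x/b,\qquad\dot Y=-\sigma b^2X\pm w_y .$$
Define
$$U=Y^2+\tfrac12(Y-X)^2+\tfrac12\min\{X,0\}^2,\qquad S=U-\tfrac12\|z\|^2 .$$
The function $U$ is $C^1$ in $(X,Y)$, and $S\ge Y^2-XY+X^2/3\ge0$.

Since $\frac d{dt}\frac12\|z\|^2=z^Tw-x^2$, we have $\dot S+z^Tw=\dot U+b^2X^2$. Young's inequality gives
$$\frac{U_Xw_x}b\le\frac{w_x^2}{b^2}+\frac{U_X^2}4,\qquad |U_Yw_y|\le\frac{w_y^2}{b^2}+\frac{b^2U_Y^2}4 .$$
Therefore
$$4\Big(\dot S+z^Tw-\frac{\|w\|^2}{b^2}\Big)\le U_X^2+4U_X(\sigma Y-X)+b^2\big(U_Y^2-4\sigma XU_Y+4X^2\big).$$
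The last bracket is nonnegative because $\sigma\in[0,1]$. Let $Q$ be the right side with $b^2$ replaced by $1/3$. It suffices to prove $Q\le0$. In both cases below, $U_Y=3Y-X$.

*Reference ahead* ($X\ge0$). Here $U_X=X-Y$, and expansion gives
$$Q=4(1-\sigma)\big(Y^2-X^2/3\big).$$
If $X^2\ge3Y^2$, then $Q\le0$. Otherwise $0\le x<|y|$, so $|\Omega_0|\ge|\sin\phi|>1/\sqrt2>b$. Then $\sigma=1$ and $Q=0$.

*Reference behind* ($X<0$). Here $U_X=2X-Y$, and
$$Q=2XY-X^2+(1-\sigma)\big(4Y^2-4XY-\tfrac43X^2\big).$$
This is negative if $Y=0$. Otherwise let $v=-X/Y>0$ and $c=|\cos\phi|$, so that $bv=|\cot\phi|$. We have
$$\begin{aligned}|\sin\phi|\big(|\Omega_0|+\tfrac7{16}bv\big)&=(1-c)(1-c^2)+\tfrac7{16}c\\&=\big(c-\tfrac34\big)^2\big(c+\tfrac34\big)+\tfrac{37}{64}-\tfrac14c^2\\&\ge\tfrac{37}{64}\big(1-\tfrac12c^2\big)\ \ge\ \tfrac{37}{64}|\sin\phi| .\end{aligned}$$
Since $37/64>1/\sqrt3\ge b$ and $\sigma=\min\{1,|\Omega_0|/b\}$, it follows that $0\le1-\sigma\le7v/16$.

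The quantity $Q/Y^2$ is affine in $1-\sigma$. At the two ends of this interval it equals
$$-2v-v^2\qquad\text{and}\qquad-\tfrac v{12}\,(7v^2-9v+3).$$
Both are negative, the second because $9^2<4\cdot7\cdot3$. Hence $Q\le0$. ∎

### B. Proof of Lemma II.1, case 2

Write $c=\cos\phi$, $s=\sin\phi$ and $h=1-c\in[0,2]$. Let $w_\xi=cw_x+sw_y$ and $w_\phi=-sw_x+cw_y$. With $\omega=(1+c)s$, system (3) becomes
$$\dot\xi=-\xi c^2+w_\xi,\qquad \xi\dot\phi=-\xi s+w_\phi .$$
Take $S=\xi^2\psi(h)$ with $\psi(h)=(h+h^3)/6\ge0$. Using $w_x=cw_\xi-sw_\phi$, we obtain
$$\dot S+z^Tw-xw_x=-\xi^2\big(2\psi c^2+\psi's^2\big)+\xi\big[(2\psi+s^2)w_\xi+s(\psi'+c)w_\phi\big].$$
By Young's inequality, this is at most $\frac43\|w\|^2$ provided that
$$E=\tfrac{16}3\big(2\psi c^2+\psi's^2\big)-(2\psi+s^2)^2-s^2(\psi'+c)^2\ge0 .$$
With $s^2=h(2-h)$, the three expressions in brackets are
$$2\psi c^2+\psi's^2=\tfrac h6(4-5h+10h^2-7h^3+2h^4),$$
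$$2\psi+s^2=\tfrac h3(7-3h+h^2),\qquad \psi'+c=\tfrac16(7-6h+3h^2).$$
Hence
$$\begin{aligned}E&=\tfrac h{36}\big(30-139h+248h^2-166h^3+34h^4+5h^5\big)\\&=\tfrac h{36}\Big[(5-13h+6h^2)^2+5h(h^2-1)^2+2h^2(4-h^2)+(11h^2-14h+5)\Big].\end{aligned}$$
Each of the four terms is nonnegative on $[0,2]$, the last because $14^2<4\cdot11\cdot5$. ∎
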